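# An elementary proof of the CMDP-within-online guarantee for meta-safe reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Khattar et al. (2023) bound the task-averaged optimality gap and constraint violation of a safe reinforcement learner whose initial policy is learned from approximate solutions of earlier tasks. Their proof uses approximate subgradients, tame geometry, subgradient flows, and the existing analyses of two subroutines. We give a short, self-contained proof of the same guarantee for the same algorithm. The regret bound follows from two telescoping sums, one within a task and one across tasks. The estimation error in that bound is controlled by checking one inequality at the vertices of a polytope. No definability or strong convexity assumption is needed. The argument also makes the unspecified error modulus explicit, and shows that a constant meta-step improves the term $1/\sqrt T$ to $1/T$, where $T$ is the number of tasks.

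## 1 Introduction

In meta-safe reinforcement learning, an agent meets $T$ constrained Markov decision processes (CMDPs) in turn and makes $M$ policy updates in each. Khattar et al. (2023) solve each task with CRPO (Xu et al., 2021) and learn its initialization by online gradient descent (OGD). Their main result, Theorem 3.2, bounds the task-averaged optimality gap and constraint violations by

$$
\mathcal O\left(\frac1{\sqrt M}\sqrt{\frac1{\sqrt T}+\frac{\mathcal E_T}{T}+\hat D^{*2}}\right). \tag{1}
$$

Here $\hat D^*$ measures the spread of the returned policies, and $\mathcal E_T$ is the total error from using them in place of optimal policies. Their Theorem 3.1 bounds that error.

Two difficulties make the original proof long. First, the meta-learner never sees its true losses, which leads to a theory of OGD with approximate subgradients. Second, a policy of nearly optimal value must be shown to lie near an optimal policy. In softmax parameters this is a nonconvex question, treated with o-minimal structures, Whitney stratifications and the Kurdyka–Łojasiewicz inequality.

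Both difficulties can be avoided. Our contributions are the following.

1. **Regret from two telescoping sums.** The meta-learner performs exact OGD on the losses it observes. We analyze it on those losses and pay for estimation once, at the point played. With a direct analysis of CRPO, this proves (1) (Theorem 3.2).

2. **Estimation error from a vertex check.** In occupancy measures, a CMDP is a linear program and the distance to its optimal set is convex. An affine upper bound on that distance need only be verified at finitely many vertices (Theorem 3.1).

We prove everything we use about CRPO and about the estimator DualDICE (Nachum et al., 2019). Beyond elementary convexity, the only outside facts are Hoeffding's lemma and Pinsker's inequality. The individual techniques are classical, and Appendix A credits them. Theorems carry the same numbers as their counterparts in Khattar et al. (2023).

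## 2 CMDP-within-online framework

### 2.1 CMDP and the primal approach

**Model.** The tasks share finite sets $\mathcal S,\mathcal A$ of states and actions and a discount $\gamma\in[0,1)$. Put $n=|\mathcal S||\mathcal A|$ and $\Gamma=1/(1-\gamma)$. Task $t$ has a transition kernel $P_t$, an initial distribution $\rho_t$, a reward $c_{t,0}$ and costs $c_{t,1},\dots,c_{t,p}$. Rewards and costs take values in $[0,1]$. We omit $t$ when discussing one task.

Let $V^i_\pi,Q^i_\pi\in[0,\Gamma]$ be the discounted value functions of $c_i$, and let $J_i(\pi)=\langle\rho,V^i_\pi\rangle$. Each task is a feasible problem

$$
\max_\pi J_0(\pi)\quad\text{subject to}\quad J_i(\pi)\le d_i,\qquad i=1,\dots,p,
$$

whose optimal value we denote by $J_0^*$.

**Occupancy measures.** A policy $\pi$ has occupancy measure

$$
\mu^\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s,a_k=a)=\nu^\pi(s)\pi(a|s).
$$

The value $J_i(\pi)=\Gamma\langle\mu^\pi,c_i\rangle$ is linear in $\mu^\pi$, and we also write it as $J_i(\mu^\pi)$. Let $\Lambda$ be the set of occupancy measures and $\Lambda^*$ the set of optimal ones. Both are polytopes (Appendix B). For a positive policy $\phi$, define

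$$
F(\mu^\pi,\phi)=\mathbb E_{s\sim\nu^\pi}\big[D_{KL}(\pi(\cdot|s)\,|\,\phi(\cdot|s))\big],\qquad f_t(\phi)=\min_{\mu\in\Lambda_t^*}F(\mu,\phi).
$$

Taking the minimum allows optimal policies to be non-unique.

**Primal approach.** CRPO starts at $\pi_0=\phi$ with learning rate $\alpha>0$ and tolerance $\eta$. At step $m=0,\dots,M-1$, a critic supplies $\bar Q^i_m\in[0,\Gamma]^n$ with $\|\bar Q^i_m-Q^i_{\pi_m}\|_\infty\le\xi$. The step is *accepted* if

$$
\mathbb E_{s\sim\rho,\,a\sim\pi_m}\big[\bar Q^i_m(s,a)\big]\le d_i+\eta\qquad\text{for all }i\ge1.
$$

In that case set $i_m=0$ and $W_m=\bar Q_m^0$. Otherwise let $i_m$ be an index that fails the test, and set $W_m=-\bar Q_m^{i_m}$. The softmax natural gradient update is

$$
\pi_{m+1}(a|s)\propto\pi_m(a|s)\exp\big(\alpha\Gamma W_m(s,a)\big).
$$

The output $\hat\pi$ is drawn uniformly from the accepted iterates. The original proof of (1) uses an exact critic, $\xi=0$.

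**Lemma 1 (Within-task bound).** *Suppose that*

$$
\eta\ge\frac{f(\phi)}{\alpha M}+\frac{\alpha\Gamma^4}{8}+3\Gamma\xi. \tag{2}
$$

*Then some step is accepted, and the mean of $J_0^*-J_0(\pi_m)$ over accepted steps is at most $\eta$. Every accepted iterate satisfies $J_i(\pi_m)-d_i\le\eta+\xi$ for all $i\ge1$.*

### 2.2 Problem setup and task-similarity

**Definition 1.** The task-averaged optimality gap and constraint violations are

$$
\bar R_0=\frac1T\sum_{t=1}^T\big(J^*_{t,0}-\mathbb E J_{t,0}(\hat\pi_t)\big),\qquad \bar R_i=\frac1T\sum_{t=1}^T\big(\mathbb E J_{t,i}(\hat\pi_t)-d_{t,i}\big).
$$

In this definition, $\mathbb E$ averages over the accepted iterates of task $t$. Our regret bound holds on every run, so it can also be averaged over all remaining randomness.

**Assumption 1.** Initial policies lie in $\Pi_\varrho=\{\phi:\phi(a|s)\ge\varrho\text{ for all }s,a\}$, where $0<\varrho\le1/|\mathcal A|$. We write $L=\log(1/\varrho)$.

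After task $t$, the learner has $\hat\pi_t$ and a probability vector $\hat\nu_t$ that estimates $\tilde\nu_t=\nu^{\hat\pi_t}$. The observed loss and the **empirical task-similarity** are

$$
\hat f_t(\phi)=\mathbb E_{s\sim\hat\nu_t}\big[D_{KL}(\hat\pi_t(\cdot|s)\,|\,\phi(\cdot|s))\big],\qquad \hat D^{*2}=\min_{\phi\in\Pi_\varrho}\frac1T\sum_{t=1}^T\hat f_t(\phi).
$$

The minimum is over $\Pi_\varrho$, as in the full statement of the original result (Khattar et al., 2023, Theorem E.2). Remark 3 treats the unrestricted minimum. The **inexactness** is

$$
\epsilon_t=\min_{\mu\in\Lambda^*_t}\ \max_{\phi\in\Pi_\varrho}|F(\mu,\phi)-\hat f_t(\phi)|,\qquad\mathcal E_T=\sum_{t=1}^T\epsilon_t. \tag{3}
$$

Theorem 3.2 remains valid if $\epsilon_t$ is replaced by any upper bound, which is how Khattar et al. state it.

Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $\Theta=\{\theta:\pi_\theta\in\Pi_\varrho\}$. This set is closed and convex because each $-\log\pi_\theta(a|s)$ is continuous and convex in $\theta$.

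> **Algorithm 1** (Khattar et al., 2023, with a fixed learning rate). Set $\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Run CRPO from $\phi_t=\pi_{\theta_t}$, with rate $\alpha$ and with tolerance $\eta_t$ given by equality in (2).
> 2. Form $\hat\nu_t$ and $\hat f_t$ from its output.
> 3. Set $\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\beta\nabla_\theta\hat f_t(\pi_{\theta_t})\big)$.

## 3 Provable guarantees

### 3.1 Estimation error and task-averaged regret

**Bounding the estimation error.** Let $h(x)=x\log(e/x)$ on $(0,1]$, with $h(0)=0$ and $h(x)=1$ for $x>1$. This function is continuous and concave, and it is strictly increasing on $[0,1]$.

**Theorem 3.1 (KL divergence estimation error bound).** *There is a constant $\kappa_t$, depending only on task $t$, with the following property. Suppose a possibly random policy $\hat\pi_t$ satisfies*

$$
\mathbb E\big[J^*_{t,0}-J_{t,0}(\hat\pi_t)\big]\le\delta,\qquad\mathbb E\max_{i\ge1}\big(J_{t,i}(\hat\pi_t)-d_{t,i}\big)_+\le\delta.
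$$

*Then*

$$
\mathbb E\epsilon_t\le2(n+L)\,h(\kappa_t\delta)+L\,\mathbb E\|\hat\nu_t-\tilde\nu_t\|_1. \tag{4}
$$

*In particular, let $\delta=\mathcal O(1/\sqrt M)$, and let DualDICE compute $\hat\nu_t$ from $\Omega(M^2)$ samples in the setting of Appendix D.3. Then*

$$
\mathbb E\epsilon_t=\mathcal O\left(h\Big(\frac1{\sqrt M}\Big)+\frac1{\sqrt M}+\sqrt{\epsilon_{opt}}+\sqrt{\epsilon_{approx}}\right),
$$

*where $\epsilon_{opt}$ and $\epsilon_{approx}$ are its optimization and approximation errors.*

**Remark 1.** By Lemma 1, CRPO meets the hypothesis with $\delta=\mathbb E\eta_t+\xi$. The original statement leaves the probability sense implicit. Some averaging is necessary, since CRPO may return its initial policy.

The order of $h$ in (4) is best possible. Take one state, two actions with rewards $1$ and $0$, and no constraints. The policy $(1-x,x)$ has gap $\Gamma x$, and its error at the uniform $\phi$ is at least $x\log(1/x)$.

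**Bounding the regret.** The next lemma concerns only the observed losses.

**Lemma 2 (Across-task bound).** *For $0<\beta\le1$,*

$$
\frac1T\sum_{t=1}^T\hat f_t(\phi_t)\le2\hat D^{*2}+\frac{nL^2}{\beta T}.
$$

*For any $\beta$ of order $1/\sqrt T$, the left side is also at most $\hat D^{*2}+\mathcal O(1/\sqrt T)$. This second bound holds as well when OGD is run on the probabilities $\phi\in\Pi_\varrho$ in place of $\theta$.*

Combining the two lemmas gives the main result.

**Theorem 3.2 (Task-averaged regret).** *Let $0<\beta\le1$ and put*

$$
B=\frac{nL^2}{\beta T}+\frac{\mathcal E_T}{T}+2\hat D^{*2}.
$$

*For every $\alpha>0$, every run of Algorithm 1 and all $i=0,\dots,p$,*

$$
\bar R_i\le\frac1T\sum_{t=1}^T(\eta_t+\xi)\le\frac{B}{\alpha M}+\frac{\alpha\Gamma^4}{8}+4\Gamma\xi. \tag{5}
$$

*In particular, let $\xi=0$, let $\beta$ be of order $1/\sqrt T$, and let $\alpha$ be of the order of the expression in (1). Then, with OGD in either set of coordinates,*

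$$
\bar R_i\le\mathcal O\left(\frac1{\sqrt M}\sqrt{\frac1{\sqrt T}+\frac{\mathcal E_T}{T}+\hat D^{*2}}\right),\qquad i=0,\dots,p.
$$

*With $\beta=1$ in softmax coordinates, $1/T$ replaces $1/\sqrt T$ in both $\alpha$ and the bound. The hidden constants depend only on $n,\gamma,\varrho$ and the constants in the choice of $\alpha,\beta$.*

**Remark 2 (Tuning).** As in the original theorem and its proof, the choices of $\alpha$ and $\eta_t$ involve quantities unknown before the run. This causes no circularity, because (5) holds for every $\alpha$. For example, suppose $\xi=0$ and a number $B_0$ bounds $B$. Then $\alpha=\Gamma^{-2}\sqrt{8B_0/M}$ gives $\bar R_i\le\Gamma^2\sqrt{B_0/(2M)}$. The same holds in expectation if $B_0$ only bounds $\mathbb EB$.

Since $h$ is concave, averaging (4) over tasks requires only $\max_t\kappa_t$ and the mean tolerance, which (5) controls.

**Remark 3 (Unrestricted similarity).** Let $\hat D_0^2$ be the minimum of $\frac1T\sum_t\hat f_t$ over all policies, attained at $\psi$. Choose $\varrho=1/(2|\mathcal A|T)$. The policy $(1-\frac1{2T})\psi+\varrho$ lies in $\Pi_\varrho$, so

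$$
\hat D^{*2}\le\hat D_0^2-\log\Big(1-\frac1{2T}\Big)\le\hat D_0^2+\frac1T.
$$

With $\beta=1$ we have $nL^2/(\beta T)=\mathcal O(1/\sqrt T)$. For these parameters, (1) therefore holds with $\hat D_0$ in place of $\hat D^*$.

**Remark 4 (Constants).** The within-task bound used by Khattar et al. has $4\alpha n\Gamma^3$ where (2) has $\alpha\Gamma^4/8$. Both coefficients are absorbed in (1). Appendix E shows that the fourth power is necessary, so the earlier coefficient does not hold in general.

### 3.2 Adaptive learning rates

The same argument allows arbitrary sequences $\phi_t\in\Pi_\varrho$ and $\alpha_t>0$. Let $\mu_t^*$ attain the minimum in (3), and set

$$
u_t(\alpha)=\frac{F(\mu_t^*,\phi_t)}{\alpha M}+\frac{\alpha\Gamma^4}{8}+4\Gamma\xi.
$$

Suppose the rates have regret at most $U^{sim}(\alpha)$ on the losses $u_t$ against a fixed $\alpha$. Suppose the initializations have regret at most $U^{init}$ on the losses $F(\mu_t^*,\cdot)$ against $\psi_1,\dots,\psi_T\in\Pi_\varrho$. Applying Lemma 1, these two hypotheses and (3) in turn gives

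$$
T\bar R_i\le\sum_tu_t(\alpha_t)\le U^{sim}(\alpha)+\frac{U^{init}+\mathcal E_T+\sum_t\hat f_t(\psi_t)}{\alpha M}+T\Big(\frac{\alpha\Gamma^4}8+4\Gamma\xi\Big).
$$

This is the reduction in Theorem 3.3 of Khattar et al., normalized per step and with our constants. We make no claim about the further rate stated in their Corollary 1.

## 4 Conclusion and future directions

The CMDP-within-online guarantee has a short proof once each step is taken in suitable variables: log-probabilities for CRPO, observed losses for OGD, and occupancy measures for estimation. Two limitations of the original result remain. The tolerance depends on the unknown optimal set, and the constant in the estimation bound depends on the task. Choosing the tolerance from data is a natural next step.

# Appendix

Appendix A discusses earlier work. Appendices B and C contain the whole proof of Theorem 3.2. Appendix D proves Theorem 3.1, including the guarantee for DualDICE. Appendix E supports Remark 4 and is used nowhere else.

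## A Related work

**Meta-safe reinforcement learning.** The framework, the algorithm and the bound (1) are due to Khattar et al. (2023), the closest earlier work. Abdeen et al. (2026) give a task-averaged bound for MDPs whose optimal parameters are revealed. Ni and Kamgarpour (2026) study safety on a test task after offline training. We know of no other proof of (1).

**Online meta-learning.** Online learning on within-task upper bounds comes from Khodak et al. (2019). Khodak et al. (2023) meta-learn from estimated optima in bandits, and pass to true optima under a gap condition. Our Lemma 2 combines the OGD inequality of Zinkevich (2003) with a relative loss argument of the kind Kivinen and Warmuth (2001) developed for softmax outputs.

**Safe RL and CMDPs.** Lemma 1 uses the performance difference identity (Kakade and Langford, 2002) and statewise exponential weights (Even-Dar et al., 2009; Agarwal et al., 2021). Its last step is the usual argument for switching methods (Polyak, 1967; Lan and Zhou, 2020), which also appears in Xu et al. (2021) and Khattar et al. (2023).

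**Error bounds and estimation.** The linear programming view of CMDPs is classical (Altman, 1999), and Lemma 3 is an error bound of the type of Hoffman (1952). Neu et al. (2017) and Müller and Cayci (2024) study conditional relative entropy on occupancy measures. Lemma 4 is a standard entropy continuity estimate (Cover and Thomas, 2006). The change of variables in Appendix D.3 and the division into three error sources are from Nachum et al. (2019).

## B Proofs for Section 2

**The flow identity.** For $V:\mathcal S\to\mathbb R$, write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. By the definition of $\mu^\pi$, every occupancy measure satisfies

$$
\langle\mu,V-\gamma PV\rangle=(1-\gamma)\langle\rho,V\rangle\qquad\text{for all }V. \tag{6}
$$

Conversely, factor a nonnegative solution of (6) as $\nu(s)\pi(a|s)$. Then $\nu=(1-\gamma)\rho+\gamma P_\pi^\top\nu$, where $P_\pi$ is the state transition matrix of $\pi$. The only solution of this equation is $\nu^\pi$. Thus $\Lambda$ is a bounded set defined by finitely many linear conditions, and so is $\Lambda^*$.

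Taking $V=V^i_\pi$ in (6) and using $Q^i_\pi=c_i+\gamma PV^i_\pi$ gives

$$
\Gamma\langle\mu,Q^i_\pi-V^i_\pi\rangle=J_i(\mu)-J_i(\pi). \tag{7}
$$

**Proof of Lemma 1.** Let $\mu^*\in\Lambda^*$ attain $f(\phi)$. Put $g_m=J_0^*-J_0(\pi_m)$ at accepted steps, and $g_m=J_{i_m}(\pi_m)-J_{i_m}(\mu^*)$ at the others.

Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^X\le\mathbb EX+\ell^2/8$ when $X$ lies in an interval of length $\ell$. Apply it to the normalizing factor of the update, with $\ell=\alpha\Gamma^2$:

$$
\log\frac{\pi_{m+1}(a|s)}{\pi_m(a|s)}\ge\alpha\Gamma\Big(W_m(s,a)-\sum_{a'}\pi_m(a'|s)W_m(s,a')\Big)-\frac{\alpha^2\Gamma^4}8.
$$

Replacing the critic by the true $Q$-function changes the bracket by at most $2\xi$. Averaging against $\mu^*$ and using (7), we obtain

$$
F(\mu^*,\pi_m)-F(\mu^*,\pi_{m+1})\ge\alpha g_m-2\alpha\Gamma\xi-\frac{\alpha^2\Gamma^4}8.
$$

Sum over $m$. Since $F\ge0$,

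$$
\frac1M\sum_{m=0}^{M-1}g_m\le\frac{f(\phi)}{\alpha M}+\frac{\alpha\Gamma^4}8+2\Gamma\xi\le\eta-\xi.
$$

Every rejected step has $g_m>\eta-\xi$, because $\mu^*$ is feasible. Hence accepted steps exist, and the mean of $g_m$ over them is at most $\eta-\xi$. The constraint bound follows directly from the acceptance test. ∎

## C Online gradient descent and the main theorem

**Proof of Lemma 2.** The loss $\hat f_t$ is convex in either set of coordinates. Write $x_t$ for the iterate, $\nabla_t$ for the gradient there, and $x$ for coordinates of a policy $\phi^*$ that attains $\hat D^{*2}$. Projection is nonexpansive, so

$$
\|x_{t+1}-x\|_2^2\le\|x_t-x\|_2^2-2\beta\big(\hat f_t(\phi_t)-\hat f_t(\phi^*)\big)+\beta^2\|\nabla_t\|_2^2.
$$

Summing over $t$ gives

$$
\sum_t\hat f_t(\phi_t)\le T\hat D^{*2}+\frac{\|x_1-x\|_2^2}{2\beta}+\frac\beta2\sum_t\|\nabla_t\|_2^2. \tag{8}
$$

In softmax coordinates take $x=\log\phi^*$, so that $\|x_1-x\|_2^2\le nL^2$. The gradient is $\nabla_t(s,a)=\hat\nu_t(s)(\phi_t(a|s)-\hat\pi_t(a|s))$. For probability vectors $u,v$,

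$$
\|u-v\|_2^2\le\tfrac12\|u-v\|_1^2\le D_{KL}(u|v).
$$

The first inequality holds because $u-v$ sums to zero, and the second is Pinsker's inequality. Since $\hat\nu_t(s)^2\le\hat\nu_t(s)$, we get $\|\nabla_t\|_2^2\le\hat f_t(\phi_t)$. For $\beta\le1$, the last term of (8) is thus at most half of the left side. This proves the first claim.

The second claim follows from (8) because the distance and the gradients are bounded. In softmax coordinates, $\|\nabla_t\|_2^2\le\hat f_t(\phi_t)\le L$. In probability coordinates, $\|x_1-x\|_2^2\le2|\mathcal S|$, and $\nabla_t=-\hat\nu_t\hat\pi_t/\phi_t$ has norm at most $1/\varrho$. ∎

**Proof of Theorem 3.2.** Definition (3) implies $f_t(\phi_t)\le\hat f_t(\phi_t)+\epsilon_t$. By Lemma 1,

$$
\bar R_i\le\frac1T\sum_t(\eta_t+\xi)\le\frac1{\alpha M}\left(\frac1T\sum_t\hat f_t(\phi_t)+\frac{\mathcal E_T}T\right)+\frac{\alpha\Gamma^4}8+4\Gamma\xi.
$$

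Inserting the bounds of Lemma 2 and the stated values of $\alpha$ proves every assertion. ∎

## D KL divergence estimation error bound

### D.1 Bounding the distance to the optimal set

Write $r(\mu)=\min_{\mu^*\in\Lambda^*}\|\mu-\mu^*\|_1$.

**Lemma 3.** *There are constants $A_0,A_1\ge0$, depending only on the task, such that every $\mu\in\Lambda$ satisfies*

$$
r(\mu)\le A_0\big(J_0^*-J_0(\mu)\big)+A_1\max_{i\ge1}\big(J_i(\mu)-d_i\big)_+.
$$

*Proof.* It suffices to prove $r(\mu)\le A_0(J_0^*-J_0(\mu))+A_1v$ on the polytope

$$
\{(\mu,v)\in\Lambda\times[0,\Gamma]:\ J_i(\mu)-d_i\le v\text{ for all }i\ge1\}.
$$

The left side is convex and the right side is affine, so only the finitely many vertices need checking. At a vertex with $v=0$, the measure $\mu$ is feasible. Either it is optimal and both sides vanish, or $J_0^*-J_0(\mu)>0$. A large $A_0$ therefore handles all such vertices. With $A_0$ fixed, a large $A_1$ handles the vertices with $v>0$. ∎

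The gap in Lemma 3 keeps its sign. This matters because infeasible iterates can have negative gaps, and Lemma 1 bounds only the signed mean.

### D.2 Continuity of the loss

**Lemma 4.** *For $\mu,\mu'\in\Lambda$ and $\phi\in\Pi_\varrho$,*

$$
|F(\mu,\phi)-F(\mu',\phi)|\le2(n+L)\,h(\|\mu-\mu'\|_1).
$$

*Proof.* Let $\nu$ be the state marginal of $\mu$. Since $x\log x=x-h(x)$ on $[0,1]$,

$$
F(\mu,\phi)=\sum_sh(\nu(s))-\sum_{s,a}h(\mu(s,a))+\langle\mu,\log(1/\phi)\rangle.
$$

Put $\Delta=\|\mu-\mu'\|_1\le2$. As $h$ is concave and nondecreasing with $h(0)=0$, we have $|h(x)-h(y)|\le h(|x-y|)$. Each of the at most $2n$ terms in the two sums therefore changes by at most $h(\Delta)$. The last term changes by at most $L\Delta\le2Lh(\Delta)$. ∎

### D.3 Bounding the error of DualDICE

We use the sampling model of Nachum et al. (2019), whose analysis Khattar et al. invoke with $N$ of order $M^2$. Given $\hat\pi$, there are $N$ independent transitions with $(s,a)\sim q$, $s'\sim P(\cdot|s,a)$ and $a'\sim\hat\pi(\cdot|s')$. There are also $N$ independent pairs with $s_0\sim\rho$ and $a_0\sim\hat\pi(\cdot|s_0)$. The objective is

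$$
G(z,\zeta)=\mathbb E\Big[\big(z(s,a)-\gamma z(s',a')\big)\zeta(s,a)-\tfrac12\zeta(s,a)^2\Big]-(1-\gamma)\,\mathbb E\,z(s_0,a_0).
$$

Let $\hat G$ and $\hat q$ be the empirical versions of $G$ and $q$. DualDICE seeks a saddle point $(\bar z,\bar\zeta)$ of $\min_{z\in\mathcal F}\max_{\zeta\in\mathcal H}\hat G$ and returns an approximation $\hat\zeta\in\mathcal H$ of $\bar\zeta$. We obtain $\hat\nu$ by normalizing $v(s)=\big(\sum_a\hat q(s,a)\hat\zeta(s,a)\big)_+$, and choose it arbitrarily if $v=0$.

Write $(\mathcal Bz)(s,a)=\gamma\,\mathbb E[z(s',a')\mid s,a]$, and let $\|\cdot\|_{q,k}$ be the $L^k(q)$ norm. We make the usual coverage and boundedness conditions of DualDICE explicit. Neither (4) nor Theorem 3.2 uses them.

**Assumption 2.** For some $C\ge1$, we have $\mu^{\hat\pi}=wq$ with $0\le w\le C$, all members of $\mathcal F\cup\mathcal H$ are bounded by $C$ in absolute value, and $\mathcal B$ has norm at most $C$ on $L^1(q)$.

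If $q$ has full support, the first and last conditions hold for any $C\ge1/\min q$. Put $z^\circ=(I-\mathcal B)^{-1}w$, and let the two errors be numbers satisfying

$$
\epsilon_{opt}\ge\|\hat\zeta-\bar\zeta\|_{q,2}^2,\qquad\epsilon_{approx}\ge\inf_{z\in\mathcal F}\|z-z^\circ\|_{q,1}+\inf_{\zeta\in\mathcal H}\|\zeta-w\|_{q,1}.
$$

The errors defined by Khattar et al. dominate these right-hand sides.

**Lemma 5.** $\ \mathbb E\|\hat\nu-\tilde\nu\|_1\le2\sqrt{\epsilon_{opt}}+12C\sqrt{\epsilon_{approx}+2n/\sqrt N}$.

*Proof.* Let $\sigma\le4$ be the sum of the $\ell_1$ errors of the two empirical laws. An empirical law on $k$ points has expected $\ell_1$ error at most $\sum_j\sqrt{p_j/N}\le\sqrt{k/N}$, where $p_j$ are the true probabilities. Hence $\mathbb E\sigma\le2n/\sqrt N$. Also, $|\hat G-G|\le3C^2\sigma$ on $\mathcal F\times\mathcal H$.

Identity (6) with $V(s)=\sum_a\hat\pi(a|s)z(s,a)$ gives

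$$
G(z,\zeta)=\mathbb E_q\big[(z-\mathcal Bz)(\zeta-w)-\tfrac12\zeta^2\big],\qquad\text{so}\qquad\tfrac12\|\bar\zeta-w\|_{q,2}^2=G(\bar z,w)-G(z^\circ,\bar\zeta).
$$

In the last difference, replace $w$ by $\zeta\in\mathcal H$, then $z^\circ$ by $z\in\mathcal F$, then $G$ by $\hat G$. These changes cost at most $3C\|\zeta-w\|_{q,1}$, $4C^2\|z-z^\circ\|_{q,1}$ and $6C^2\sigma$, respectively. What remains is $\hat G(\bar z,\zeta)-\hat G(z,\bar\zeta)$, which is nonpositive by the saddle point property. Thus $\|\bar\zeta-w\|_{q,2}\le4C\sqrt{\epsilon_{approx}+\sigma}$, and

$$
\|v-\tilde\nu\|_1\le\|\hat q\hat\zeta-qw\|_1\le C\sigma+\|\hat\zeta-w\|_{q,2}\le\sqrt{\epsilon_{opt}}+6C\sqrt{\epsilon_{approx}+\sigma}.
$$

Normalization at most doubles this error, since $\|\hat\nu-v\|_1=\big|1-\|v\|_1\big|\le\|v-\tilde\nu\|_1$. Jensen's inequality finishes the proof. ∎

### D.4 Putting it together

**Proof of Theorem 3.1.** For $\phi\in\Pi_\varrho$, every statewise divergence lies in $[0,L]$. Hence $|F(\mu^{\hat\pi},\phi)-\hat f(\phi)|\le L\|\hat\nu-\tilde\nu\|_1$. Apply Lemma 4 to $\mu^{\hat\pi}$ and a nearest point of $\Lambda^*$ to get

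$$
\epsilon_t\le2(n+L)\,h\big(r(\mu^{\hat\pi})\big)+L\|\hat\nu-\tilde\nu\|_1.
$$

Lemma 3 gives $\mathbb Er(\mu^{\hat\pi})\le(A_0+A_1)\delta$. Jensen's inequality now yields (4) with $\kappa_t=A_0+A_1$. The last assertion follows from Lemma 5 and the bound $h(cx)\le c\,h(x)$ for $c\ge1$. ∎

## E Dependence on the discount factor

**Proposition 1.** *Let $\Gamma\ge2$, $0<\alpha\le\Gamma^{-3}$ and $0\le\eta\le\Gamma/2$. There is a feasible CMDP with three states, three actions and one constraint with the following property. Every accepted iterate of CRPO, started uniformly with an exact critic, has gap at least $\alpha\Gamma^4/32-2\eta$.*

*Proof.* Put $\tau=\alpha\Gamma^2\le1/2$, $b=\Gamma\tau/24$ and $d_1=\Gamma/2-\eta$. The initial state has three actions:

- *up* moves to an absorbing state, with reward and cost $1$ now and forever;
- *down* moves to an absorbing state, with reward and cost $0$ now and forever;
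- *stay* remains in place, with reward $1/2+b$ and cost $1/2$.

If their probabilities are $u,v,x$, the Bellman equations give

$$
J_1=\frac\Gamma2+\frac{\Gamma(u-v)}{2(1-\gamma x)},\qquad J_0=J_1+\frac{bx}{1-\gamma x}.
$$

Suppose $(u,v,x)\propto(1,1,y)$ with $y\le1$, as holds initially. The step is accepted, and $J_0\le\Gamma/2+b/2$. The next weights are $(e^\tau,1,y')$ with $y'\le e^\tau$. There $u-v\ge(1-e^{-\tau})/3\ge\tau/4$, so the new cost is $J_1'\ge\Gamma/2+\Gamma\tau/8$ and that step is rejected.

The cost update restores the first two weights to $(1,1)$. Over the two steps, $\log y$ changes by

$$
\alpha\Gamma\big(b+\gamma(J_0-J_1')\big)\le\alpha\Gamma\Big(\frac{3b}2-\frac{\Gamma\tau}{16}\Big)=0.
$$

By induction, every accepted iterate has $J_0\le\Gamma/2+b/2$.

Now mix the occupancy measures of "always stay" and "down", with weight $1-2\eta/\Gamma$ on the first. The mixture is feasible and has reward at least $\Gamma/2+\Gamma b-2\eta$. The gap is therefore at least $(\Gamma-\frac12)b-2\eta\ge\alpha\Gamma^4/32-2\eta$. ∎

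A guarantee that the gap is at most $\eta$ thus requires $\eta\ge\alpha\Gamma^4/96$, however large $M$ is. The second term of (2) is optimal up to an absolute constant.
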